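# A SHARP LOGARITHMIC BOUND ON THE L₁-DENOISING DONE BY THE MODIFIED CLEAN ALGORITHM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

STM-CLEAN is Solo's soft-thresholded version of the CLEAN algorithm. It reduces the $l_1$-penalized least squares criterion, but whether it reaches the minimum was left open. We show that in general it does not, and we determine how far it can fall short. For unit length regressors and a zero start, it always achieves at least the fraction $1/(c\ln H+9.3)$ of the best possible reduction of the criterion. Here $c=2/(4-\pi)$ and $H$ is a condition number no larger than the norm of the data divided by the penalty weight. Neither the logarithm nor the constant $c$ can be improved. We also find the sharp leading constant for every fixed gain factor between 0 and 2.

**Index Terms**— $l_1$ denoising, CLEAN, LASSO, relaxation method, approximation guarantee.

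## 1. INTRODUCTION

CLEAN [1],[2] is a greedy deconvolution method from radio astronomy, closely related to matching pursuit [3]. Solo [4] connected it to the $l_1$-penalized least squares problem of [5],[6], now called the LASSO. He proposed soft thresholding the CLEAN step, and named the result STM-CLEAN.

The main result of [4], its Theorem 3, says that the steps tend to zero and that the iterates approach a compact connected set on which the largest gradient equals the penalty weight. It gives no rate and does not compare the criterion value reached with the minimum. Convergence to the minimizer is suggested there on the basis of simulations.

Our starting point is that the residuals of STM-CLEAN follow the relaxation method of Agmon [7] and Motzkin and Schoenberg [8]. The theory of that method supplies geometric convergence. But it concerns reaching some point of a polyhedron, whereas the LASSO asks for the nearest point. For the fraction of the optimal reduction achieved, the classical estimates give only a lower bound of order $H^{-2}$, where $H$ is the condition number in (2.3).

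We replace this by a bound of order $1/\ln H$ and show that it is best possible, leading constant included. This is done for every fixed gain in $(0,2)$. For unit gain, the case treated in [4], we also show that STM-CLEAN solves the LASSO for all data only if every two regressors are orthogonal or parallel.

Section 2 fixes the regression problem. Section 3 describes the algorithm, its convergence and related work. Section 4 contains the new results. Section 5 gives a small example and section 6 concludes.

## 2. REGRESSION

The data $y$ and the columns $x_{(u)}$ of the $n\times p$ matrix $X$ are centred, and each column has unit length. No rank condition is imposed. For $h>0$ the criterion is

$$J(b)=\tfrac12\|y-Xb\|^2+h\|b\|_1,\qquad J_*=\min_b J(b).$$

With $\gamma=X^T(y-Xb)$, a vector $b$ is a minimizer if and only if

$$|\gamma_u|\le h\ \text{ for all }u,\qquad \gamma_u=h\,\mathrm{sgn}(b_u)\ \text{ when }b_u\ne0.\tag{2.1}$$

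Let $K=\{z:\|X^Tz\|_\infty\le h\}$ and let $d(z)$ be the Euclidean distance from $z$ to $K$. We need the standard duality relation [9]

$$J(0)-J_*=\tfrac12 d(y)^2.\tag{2.2}$$

To see it, let $b_*$ be a minimizer with residual $e_*$. By (2.1), $e_*\in K$ and $e_*^TXb_*=h\|b_*\|_1$. Hence $(z-e_*)^T(y-e_*)\le0$ for all $z\in K$, so $e_*$ is the point of $K$ nearest to $y$. Expanding $\|y\|^2$ gives $J(0)-J_*=\frac12\|Xb_*\|^2$, which is (2.2).

We assume $y\notin K$, since otherwise $b=0$ is optimal. Let $\sigma^2$ be the least eigenvalue of $X^TX$ and put

$$H=\min\{\|y\|/h,\ \sqrt p/\sigma\}\ge1.\tag{2.3}$$

The second entry is infinite when $\sigma=0$.

## 3. STM-CLEAN & RELATED ALGORITHMS

### 3.1. STM-CLEAN

Fix a gain $0<\alpha<2$ and write $\beta=2-\alpha$. Start from $b^{(0)}=0$. At step $k$ form

$$e_k=y-Xb^{(k)},\qquad \gamma^{(k)}=X^Te_k,\qquad R_k=(\|\gamma^{(k)}\|_\infty-h)_+ .$$

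Choose an index $\hat u$ maximizing $|\gamma^{(k)}_u|$, with ties broken in any way. Then add $\alpha R_k\,\mathrm{sgn}(\gamma^{(k)}_{\hat u})$ to coefficient $\hat u$. Taking $\alpha=1$ gives the algorithm of [4].

Put $g_k=\mathrm{sgn}(\gamma^{(k)}_{\hat u})x_{(\hat u)}$. If $R_k=0$ nothing changes any more. While $R_k>0$,

$$e_{k+1}=e_k-\alpha R_kg_k,\qquad g_k^Te_k=h+R_k.\tag{3.1}$$

So the residual moves towards the most violated of the halfspaces defining $K$. This is the relaxation method.

Expanding the square and using the triangle inequality on the penalty gives, as in [4],

$$J(b^{(k)})-J(b^{(k+1)})\ge\tfrac12\alpha\beta R_k^2.\tag{3.2}$$

Equality holds if the updated coefficient was zero or had the sign of the step. Also $g_k^T(e_k-z)\ge R_k$ for $z\in K$, so

$$\|e_{k+1}-z\|^2\le\|e_k-z\|^2-\alpha\beta R_k^2,\qquad z\in K.\tag{3.3}$$

The following is the classical convergence theorem [7],[8],[10] in our setting. See also [11],[12]. We include the proof since the estimates are used later.

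**Theorem 1.** Let $q=(1-\alpha\beta/H^2)^{1/2}$. Then

$$R_k\le d(e_k)\le HR_k,\qquad d(e_k)\le q^kd(y).\tag{3.4}$$

The iterates converge to a point $b^\infty$, and $\|b^{(k)}-b^\infty\|_1\le\alpha d(y)q^k/(1-q)$.

*Proof.* The bound $R_k\le d(e_k)$ holds because the columns have unit length. Taking $z=0$ in (3.3) gives $\|e_k\|\le\|y\|$. As $he_k/(h+R_k)\in K$, we get $d(e_k)\le R_k\|y\|/h$.

If $\sigma>0$, let $v_u=\mathrm{sgn}(\gamma_u^{(k)})(|\gamma_u^{(k)}|-h)_+$. Then $e_k-X(X^TX)^{-1}v\in K$, so $d(e_k)\le\|v\|/\sigma\le R_k\sqrt p/\sigma$. Thus $d(e_k)\le HR_k$.

Now (3.3), with $z$ the point of $K$ nearest to $e_k$, gives $d(e_{k+1})\le q\,d(e_k)$. Finally, sum the bounds $\|b^{(k+1)}-b^{(k)}\|_1=\alpha R_k\le\alpha q^kd(y)$. ∎

### 3.2. RELATED ALGORITHMS

Coordinate descent for the LASSO can shrink a coefficient whose gradient has fallen below $h$. In terms of residuals it is Dykstra's projection algorithm [13], and greedy versions are analysed in [14]. Those methods do minimize $J$. STM-CLEAN has no such correction step. In this respect it resembles forward stagewise regression, whose path is known to differ from the LASSO path in general [15].

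For matching pursuit, the worst case exponent of the residual decay was determined in [16], building on lower bound constructions such as [17]. That concerns a different quantity from ours. From those papers we borrow the idea of prescribing a trajectory and giving each new column a fresh orthogonal component. A logarithm of a condition number also appears in the path length bounds for gradient descent on quadratics in [18].

## 4. L₁-DENOISING

We measure the shortfall of STM-CLEAN by

$$\Gamma=\frac{J(0)-J_*}{J(0)-J(b^\infty)}\ \ge1 .$$

So $1/\Gamma$ is the fraction of the optimal reduction that is achieved. Relations (2.2), (3.2) and (3.4) give $\Gamma\le H^2/(\alpha\beta)$.

Define $\theta\in(0,\pi/2)$ by $\alpha=2\cos^2\theta$, so that $\beta=2\sin^2\theta$. Put

$$\omega=\tan\theta,\qquad \ell=\theta\cot\theta\in(0,1),\qquad c_\alpha=\frac1{2(1-\ell)}.\tag{4.1}$$

Note that $\omega\ell=\theta$, $\omega^2=\beta/\alpha$ and $c_1=2/(4-\pi)$.

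### 4.1. The Guarantee

**Theorem 2.** For every $X,y,h$ as in section 2 and every $0<\alpha<2$,

$$\Gamma\le c_\alpha\big[\ln((1+\alpha)H)+2\ell\big]+\frac{(1+\alpha)^2}{\alpha\beta}.\tag{4.2}$$

The bound also holds with $b^\infty$ replaced by $b^{(k)}$, for any $k\ge\max\{1,\,4H^2\ln H/(\alpha\beta)\}$. In particular, for $\alpha=1$,

$$\Gamma\le\frac{2}{4-\pi}\ln H+9.3 .$$

*Remark.* Unit gain CLEAN stopped at the threshold $2h$, as in Theorem 2 of [4], has no guarantee of this kind. It takes no step when $h<\|X^Ty\|_\infty\le2h$.

The proof rests on a bound for the displacement of the residual in terms of the squared steps. It allows $R_k$ to be non-monotone.

**Lemma 1.** Let $m<N$ and suppose $\rho=\min_{m\le k<N}R_k>0$. Then

$$\|e_m-e_N\|^2\le c_\alpha\big[\ln(R_m/\rho)+2\ell\big]\sum_{k=m}^{N-1}\alpha\beta R_k^2 .$$

*Proof.* All indices lie in $[m,N)$. Introduce the clock

$$t_k=\ln\Big(R_m\big/\min_{m\le j\le k}R_j\Big).$$

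It is non-decreasing and runs from $0$ to $T=\ln(R_m/\rho)$. We smooth the steps along this clock with the window

$$\phi(s)=\cos\omega s-\cos\theta\quad(|s|\le\ell),\qquad \phi(s)=0\quad(|s|>\ell).$$

Its integral is $I=2(1-\ell)\cos\theta=\cos\theta/c_\alpha$. Set

$$F(s)=\sum_k\phi(s-t_k)\,\alpha R_kg_k .$$

Then $F$ vanishes outside $[-\ell,T+\ell]$ and $\int F=I(e_m-e_N)$. By Cauchy–Schwarz,

$$I^2\|e_m-e_N\|^2\le(T+2\ell)\int\|F\|^2.\tag{4.3}$$

Let $C=\phi*\phi$. Since $\phi$ is even and non-increasing in $|s|$, so is $C$. We have

$$\int\|F\|^2=\sum_k\alpha R_k\Big[\alpha C(0)R_k+2g_k^T\sum_{j<k}C(t_k-t_j)\,\alpha R_jg_j\Big].$$

Fix $k$. For $s>0$ let $j(s)\le k$ be the first index with $t_{j(s)}>t_k-s$. Writing $C(t)=\int_t^\infty|C'(s)|\,ds$ and using (3.1),

$$\sum_{j<k}C(t_k-t_j)\,\alpha R_jg_j=\int_0^\infty|C'(s)|\,(e_{j(s)}-e_k)\,ds .$$

Either $j(s)=m$, or the running minimum drops at $j(s)$. In both cases

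$$R_{j(s)}=R_m\mathrm e^{-t_{j(s)}}\le R_m\mathrm e^{s-t_k}\le\mathrm e^sR_k .$$

Since $g_k^Te_j\le h+R_j$ for every $j$, it follows that $g_k^T(e_{j(s)}-e_k)\le(\mathrm e^s-1)R_k$. An integration by parts now gives $\int\|F\|^2\le Q\sum_k\alpha R_k^2$, where

$$Q=\alpha C(0)+2\int_0^\infty C(s)\mathrm e^sds=\int\phi\,(\alpha\phi+\psi),\qquad \psi(s)=\int\mathrm e^{|s-t|}\phi(t)\,dt .$$

On $[-\ell,\ell]$ the function $\psi$ is even and satisfies $\psi''=\psi+2\phi$ and $\psi'(\ell)=\psi(\ell)$. Direct substitution shows that $\beta\cos\theta-\alpha\phi$ has the same three properties. The difference is a multiple of $\cosh s$, and the boundary condition forces it to vanish.

Therefore $Q=\beta I\cos\theta=\beta c_\alpha I^2$, and (4.3) gives the lemma. ∎

*Proof of Theorem 2.* Let $N\ge1$ be the first positive index with $R_N\le R_0/H$. By (3.4), $d(e_N)\le R_0$. Also $R_k\le q^kHR_0$, so $N\le k$ for every $k$ in the range stated in the theorem.

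Let $A$ be the first term on the right of (4.2). Since $\|e_1-e_0\|=\alpha R_0$, we have $R_1\le(1+\alpha)R_0$. Also $R_k>R_0/H$ for $1\le k<N$. So Lemma 1 with $m=1$ gives

$$d(y)\le\alpha R_0+\|e_1-e_N\|+d(e_N)\le(1+\alpha)R_0+\Big(A\sum_{k=1}^{N-1}\alpha\beta R_k^2\Big)^{1/2}.$$

When $N=1$ this holds with an empty sum. By Cauchy–Schwarz,

$$d(y)^2\le\Big[\frac{(1+\alpha)^2}{\alpha\beta}+A\Big]\sum_{k=0}^{N-1}\alpha\beta R_k^2 .$$

By (3.2) the last sum is at most $2[J(0)-J(b^{(N)})]$, and $J$ does not increase afterwards. Now apply (2.2). For $\alpha=1$ the constant term is $c_1(\ln2+\pi/2)+4<9.3$. ∎

### 4.2. The Guarantee is Sharp

**Theorem 3.** Fix $0<\alpha<2$ and $h>0$. For every sufficiently large $\kappa$ there are dimensions $n,p$, a design $X$ of full column rank and data $y$, as in section 2, with $\|y\|/h\le\kappa$ and $\sqrt p/\sigma\le\kappa$, such that however ties are broken,

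$$\Gamma\ge c_\alpha\ln\kappa-O(\sqrt{\ln\kappa}).$$

The implied constant depends only on $\alpha$. Consequently, with the supremum taken over problems of all dimensions,

$$\lim_{\kappa\to\infty}\frac{\sup\{\Gamma:H\le\kappa\}}{\ln\kappa}=c_\alpha .$$

*Remark.* We have $c_1\approx2.33$, $c_{0.5}\approx1.26$ and $c_{0.1}\approx0.72$, and $c_\alpha\downarrow\frac12$ as $\alpha\downarrow0$. A smaller fixed gain improves the leading constant but never removes the logarithm.

The bad trajectory will follow a screw line in Hilbert space, in the sense of von Neumann and Schoenberg [19]. We first construct its squared chord length $V$. Put

$$a^2=\beta c_\alpha,\qquad \eta=\tfrac23\alpha\ell,\qquad \Psi(s)=2(\mathrm e^s-1)-\beta s,$$

with $a>0$. The elementary bounds $\cos\theta\le\theta\cot\theta\le1-\theta^2/3$, together with $a^2=\sin^2\theta/(1-\ell)$, give

$$\beta=2a^2(1-\ell),\qquad a^2\ge1+\tfrac\alpha2,\qquad a^2\ell^2\le\tfrac32\alpha,\qquad \ell(1+\omega^2)>1.\tag{4.4}$$

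**Lemma 2.** There are $\xi_j>0$ and summable $\nu_j\ge0$ such that

$$W(s)=\sum_{j\ge1}\nu_j(1-\cos\xi_js),\qquad V(s)=a^2s^2+W(s)$$

are locally Lipschitz, $0\le W\le\eta$, and:

(i) $V=\Psi$ on $[0,2\ell]$;

(ii) $V'\le\Psi'-\eta$ almost everywhere on $(-\infty,0)$;

(iii) $V'\le\Psi'$ almost everywhere on $(0,\infty)$.

*Proof.* Consider the Sturm–Liouville problem $-\chi''=\lambda\chi$ on $(0,\ell)$, with $\chi(0)=0$ and $\chi'(\ell)=\chi(\ell)$. Its eigenvalues are positive, because $\chi(\ell)^2\le\ell\int\chi'^2$ and $\ell<1$. Its eigenfunctions form an orthogonal basis of $L^2(0,\ell)$. They are $\sin\xi_js$, $j\ge0$, where

$$\tan\xi_j\ell=\xi_j,\qquad j\pi<\xi_j\ell<j\pi+\pi/2 .$$

In particular $\xi_0=\omega$. For $\xi=\xi_j$ the squared norm is $\frac12[\ell-(1+\xi^2)^{-1}]$.

If $f$ is smooth and $f'(\ell)=f(\ell)$, two integrations by parts give

$$\int_0^\ell(f''+\xi^2f)\sin\xi s\,ds=\xi f(0).$$

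This applies to $f=\mathrm e^s$ and, by (4.4), to $f=\beta+2a^2s$. So for $P(s)=\Psi(s)-a^2s^2$,

$$\int_0^\ell P'(s)\sin\xi s\,ds=\frac{2\xi}{1+\xi^2}-\frac\beta\xi=\frac{\alpha(\xi^2-\omega^2)}{\xi(1+\xi^2)} .$$

The coefficient for $j=0$ vanishes. Hence $P'=\sum_{j\ge1}\nu_j\xi_j\sin\xi_js$ in $L^2(0,\ell)$, where

$$0<\nu_j=\frac{2\alpha(\xi_j^2-\omega^2)}{\xi_j^2[\ell(1+\xi_j^2)-1]}\le\frac{2\alpha}{\ell\xi_j^2}\le\frac{2\alpha\ell}{\pi^2j^2}.$$

The middle inequality uses the last part of (4.4). Define $W$ on the whole line with these coefficients. Then $0\le W\le2\sum\nu_j\le\eta$, and termwise integration shows that $W=P$ on $[0,\ell]$.

Because $\xi_j\cos\xi_j\ell=\sin\xi_j\ell$, each term of $W$ satisfies the delay equation

$$W'(s+2\ell)+W'(s)=W(s+2\ell)-W(s).\tag{4.5}$$

The series converges uniformly, so $W$ satisfies (4.5) in the sense of distributions. Thus $W(s+2\ell)+W(s)$ is continuously differentiable. As $W$ is Lipschitz on $[-\ell,\ell]$, it is locally Lipschitz everywhere, and (4.5) holds almost everywhere.

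(i) By (4.4),

$$(P'-P)(t)=\alpha-a^2t(2\ell-t).\tag{4.6}$$

This is unchanged by $t\mapsto2\ell-t$. For $\ell<t<2\ell$, (4.5) and the evenness of $W$ give

$$(W'-W)(t)=(W'-W)(2\ell-t)=(P'-P)(t).$$

Since $W(\ell)=P(\ell)$, we get $W=P$ on $[\ell,2\ell]$ as well.

(ii) As $V$ is even, we must show that

$$V'(t)+2\mathrm e^{-t}-\beta\ge\eta\qquad(t>0).\tag{4.7}$$

For $t<2\ell$ the left side is $4\cosh t-2\beta\ge2\alpha\ge\eta$.

On $(0,2\ell)$, (4.6) and (4.4) give $-\alpha/2\le W'\le\alpha+\eta$. By (4.5), $|W'(t+2\ell)|\le|W'(t)|+\eta$. So for $t>2\ell$,

$$|W'(t)|\le\alpha+\eta\lceil t/(2\ell)\rceil\le\alpha+\eta t/\ell=\alpha+\tfrac23\alpha t .$$

Using $\mathrm e^{-t}\ge1-t$ and (4.4), the left side of (4.7) is then at least

$$2(a^2-1)t+\alpha+W'(t)\ge\alpha t/3\ge\eta .$$

(iii) From (4.5) and (4.4),

$$(V'-V)(t+2\ell)=2\beta(t+\ell)-(V'+V)(t).$$

Also $(\Psi'-\Psi)(t)=\alpha+\beta t$. So $D=\Psi-V$ satisfies

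$$(D'-D)(t+2\ell)=(V'+V)(t)+\alpha-\beta t .$$

For $t>0$, (4.7) gives $V'(t)\ge\beta-2\mathrm e^{-t}$, and hence $V(t)\ge\beta t-2+2\mathrm e^{-t}$. Adding these shows that $D'\ge D$ on $(2\ell,\infty)$. Since $D(2\ell)=0$, we get $D\ge0$ and then $D'\ge0$ there. Together with (i) this proves (iii). ∎

*Proof of Theorem 3.* Let $T$ be large and $\epsilon=1/T$. What counts as large, and all implied constants, depend only on $\alpha$. Scaling $y$ and $h$ together changes nothing, so we may choose $h$ as convenient.

*The design.* Define a curve in $l_2$ by

$$Z(t)=\Big(at,\ \big(\sqrt{\nu_j/2}\,\cos\xi_jt,\ \sqrt{\nu_j/2}\,\sin\xi_jt\big)_{j\ge1}\Big).$$

Then $\|Z(t)-Z(s)\|^2=V(t-s)$. Set $t_0=0$ and

$$\Delta_k=\epsilon^2\mathrm e^{-2t_k},\qquad t_{k+1}=t_k+\Delta_k,\qquad r_k=\sqrt{\Delta_k/\alpha}.$$

Let $p$ be the first index with $t_p\ge T$. Then $t_p\le T+1$. Since $\Delta_k\ge\epsilon^2\mathrm e^{-2T}$ for $k<p$, we have $p\le2T^3\mathrm e^{2T}$.

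By Lemma 2(i), $\alpha\Delta_k\le V(\Delta_k)\le\alpha\Delta_k+2\Delta_k^2$. So $\mu_k=\alpha\Delta_k-(1-\epsilon)V(\Delta_k)$ satisfies

$$\tfrac12\epsilon\alpha\Delta_k\le\mu_k\le\epsilon\alpha\Delta_k.\tag{4.8}$$

Enlarge the space by orthonormal vectors $\zeta_0,\dots,\zeta_{p-1}$ orthogonal to $l_2$, and put

$$w_k=\sqrt{1-\epsilon}\,[Z(t_{k+1})-Z(t_k)]+\sqrt{\mu_k}\,\zeta_k,\qquad x_k=\frac{w_k}{\alpha r_k}\qquad(0\le k<p).$$

The $x_k$ are unit vectors. By (4.8) their Gram matrix has least eigenvalue $\sigma^2\ge\epsilon/2$. Identify their span isometrically with the centred vectors in $\mathbb R^{p+1}$, and take them as the columns of $X$.

*The data.* Let $S_j=\sum_{i<j}w_i$ and $h=3+\sum_i\|w_i\|$. Let $y$ be the vector in the span of the columns with

$$x_k^Ty=h+r_k+x_k^TS_k\qquad(0\le k<p).$$

Put $z_j=y-S_j$ for $0\le j\le p$. Then

$$x_k^Tz_j=h+r_k+x_k^T(S_k-S_j).$$

By the choice of $h$,

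$$x_k^Tz>0\ \text{ for all }k,\ \text{ whenever }\|z-z_j\|\le2\text{ for some }j.\tag{4.9}$$

*The first $p$ steps.* Clearly $x_k^Tz_k=h+r_k$. We claim that

$$x_k^Tz_j<h+r_j\qquad(0\le k<p,\ 0\le j\le p,\ j\ne k).\tag{4.10}$$

Write $s=t_k-t_j$ and $\Delta=\Delta_k$. Since $r_j=\mathrm e^sr_k$, the claim is equivalent to $w_k^T(S_k-S_j)<\Delta(\mathrm e^s-1)$. By polarization,

$$w_k^T(S_k-S_j)=\tfrac{1-\epsilon}2\,[V(s+\Delta)-V(s)-V(\Delta)]-\mu_k1_{\{j>k\}} .$$

We also have $V(\Delta)=\Psi(\Delta)$ and

$$\Psi(s+\Delta)-\Psi(s)-\Psi(\Delta)=2(\mathrm e^s-1)(\mathrm e^\Delta-1).$$

If $j<k$ then $s>0$. Lemma 2(iii) and $\Delta\le\epsilon^2$ give

$$w_k^T(S_k-S_j)\le(1-\epsilon)(\mathrm e^s-1)(\mathrm e^\Delta-1)<\Delta(\mathrm e^s-1).$$

If $j>k$ then $s+\Delta\le0$. Lemma 2(ii) gives

$$w_k^T(S_k-S_j)\le(1-\epsilon)\Delta\,(\mathrm e^s-1-\eta/2)<\Delta(\mathrm e^s-1),$$

where the last inequality holds once $\epsilon<(1-\epsilon)\eta/2$. This proves (4.10).

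By (4.9), (4.10) and induction, STM-CLEAN selects $x_0,\dots,x_{p-1}$ in order and without ties. It has $R_j=r_j$ for $j<p$ and $e_j=z_j$ for $j\le p$.

*The remaining steps.* Let $v$ be the projection of the first coordinate vector of $l_2$ onto the span of the columns. Then $\|v\|\le1$. Since $a>1$, for large $T$ we have

$$x_k^Tv=\sqrt{1-\epsilon}\,a\,r_k\ge r_p .$$

By (4.10) and (4.9), $z_p-v\in K$. By (3.3), all later residuals lie within distance 1 of $z_p-v$, and $\sum_{k\ge p}\alpha\beta R_k^2\le1$.

In particular these residuals lie within distance 2 of $z_p$. By (4.9) all gradients stay positive, so no coefficient ever decreases and (3.2) is always an equality. Hence

$$2[J(0)-J(b^\infty)]\le\beta\sum_{k<p}\Delta_k+1=\beta T+O(1).\tag{4.11}$$

*The optimal reduction.* Let $z\in K$. Then $x_k^T(y-z)\ge r_k+x_k^TS_k$. Multiplying by $\alpha r_k$ and using $\alpha r_k^2\ge\frac12\|w_k\|^2$ gives

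$$w_k^T(y-z)\ge\tfrac12\big(\|S_{k+1}\|^2-\|S_k\|^2\big).$$

Let $m$ be the first index with $t_m\ge T-\sqrt T$. Summing over $m\le k<p$ yields

$$d(y)\ge\frac{\|S_p\|^2-\|S_m\|^2}{2\|S_p-S_m\|}.$$

Since $W$ is bounded and $\sum_k\mu_k=O(1)$ by (4.8), we have, uniformly in $i$ and $j$,

$$\|S_j-S_i\|^2=(1-\epsilon)a^2(t_j-t_i)^2+O(1).$$

As $t_p-t_m=\sqrt T+O(1)$, it follows that $d(y)\ge aT-O(\sqrt T)$. With (2.2), (4.11) and $a^2=\beta c_\alpha$, we obtain

$$\Gamma\ge c_\alpha T-O(\sqrt T).$$

*The condition number.* By (4.9) and (4.10), $0<x_k^Ty\le h+r_0\le2h$ for every $k$. So $\|y\|\le2h\sqrt p/\sigma$. Thus both $\|y\|/h$ and $\sqrt p/\sigma$ are at most

$$2\sqrt{2pT}\le4T^2\mathrm e^T .$$

Choose $T$ so that $4T^2\mathrm e^T=\kappa$. Then $T=\ln\kappa-O(\ln\ln\kappa)$, which proves the lower bound. The limit follows from Theorem 2. ∎

### 4.3. When is STM-CLEAN Exact?

The designs in Theorem 3 are special. At unit gain, however, some shortfall is possible for almost every design with two or more columns.

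**Theorem 4.** Let $\alpha=1$ and fix $X$ and $h$. If every two columns are orthogonal or equal up to sign, then $b^\infty$ minimizes $J$ for every $y$. Otherwise there is a non-empty open set of centred data on which STM-CLEAN halts after two steps at a point that does not minimize $J$.

*Proof.* In the first case, a step brings the gradient magnitudes of one column and its signed copies to $h$, and changes no other gradient. The updated coefficient has the sign of its gradient. So (2.1) holds after at most $p$ steps.

In the second case, choose distinct vectors $g,g'$ in $\{\pm x_{(u)}\}$ with the largest inner product $\rho$. Then $0<\rho<1$. Put $z=h(g+g')/(1+\rho)$, so that $g^Tz=g'^Tz=h$. Every other vector $f$ in $\{\pm x_{(u)}\}$ has

$$f^Tz\le2\rho h/(1+\rho)<h .$$

Take $y$ close to $z$ such that $v=g^Ty-h$ and $v'=g'^Ty-h$ satisfy $0<\rho v<v'<v$. Such $y$ form a non-empty open set, and for them only $g$ and $g'$ can be selected.

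The algorithm steps by $v$ along $g$, and then by $v'-\rho v$ along $g'$. At that point $g'^Te_2=h$ and

$$0<g^Te_2=h-\rho(v'-\rho v)<h,$$

so it halts. The coefficient of the column $\pm g$ is non-zero while its gradient has magnitude below $h$. This violates (2.1). ∎

## 5. EXAMPLE

Take $p=2$, $\alpha=h=1$, $x_{(1)}^Tx_{(2)}=\frac12$ and $X^Ty=(5,4)^T$. The iterates are $(4,0)^T$ and then $b^\infty=(4,1)^T$, where $\gamma=(\frac12,1)^T$. The unique minimizer is $b_*=(\frac{10}3,\frac43)^T$. The reductions in $J$ are $\frac{17}2$ and $\frac{26}3$ respectively, so $\Gamma=\frac{52}{51}$.

Here the largest gradient at $b^\infty$ equals $h$, and every gradient has the sign of its coefficient. So the count of wrong signs, used in the simulations of [4], would not detect the failure.

## 6. CONCLUSIONS

STM-CLEAN converges geometrically, but in general not to a LASSO solution. Started from zero with a fixed gain $\alpha\in(0,2)$, its worst case share of the optimal reduction of the criterion, over problems with $H\le\kappa$, is asymptotically $1/(c_\alpha\ln\kappa)$. For the original unit gain algorithm this share is $(2-\pi/2+o(1))/\ln\kappa$. These results concern the reduction from $J(0)$. We have not determined the worst case of the ratio $J(b^\infty)/J_*$.
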